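# Pareto Frontiers and the Existence of Dual Solutions in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when a convex Pareto frontier can be described by a linear program, with all its inequalities valued in a given infinite dimensional Banach lattice, in which every proper optimum has an associated dual solution. This is possible for the frontiers of all finite dimensional compact convex sets if and only if the lattice is not superreflexive. In $l_r$, $1<r<\infty$, it is possible for the positive semidefinite matrices of order $n$ and trace one if and only if $n<2+2\max\{r,r/(r-1)\}$. With at most eight objectives it is possible in every such lattice, whereas in $l_2$ it fails for a frontier with fourteen objectives.

**Keywords**—Multiobjective linear programming, Duality, Proper optimum, Slackness conditions, Banach lattice, Extended formulation.

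## 1. INTRODUCTION

This paper determines the Banach lattices in which every compact convex Pareto frontier can be described by a linear program that has dual solutions at all its proper optima.

Balbás, Jiménez and Heras [1] extended Isermann's duality [2] to the proper $T$-optima of programs in ordered Banach spaces. Their associated dual solutions measure sensitivity and allow optima to be computed from slackness conditions, as they show in the sequence spaces $l_r(\mu)$. The method requires associated solutions to exist. The positive cone of $l_r(\mu)$ has empty interior, so the Slater condition is unavailable there. This difficulty is well known in infinite linear programming (see [3–5]), where the usual response is to seek conditions on a given program.

However, many programs have the same frontier, and a change of formulation may create dual solutions that were missing. We ask whether such a change is always possible. The answer depends on a number $\kappa(Z)\in[2,\infty]$ attached to the lattice $Z$ in which the inequalities take their values. It equals $\max\{r,r/(r-1)\}$ for $l_r(\mu)$, and it is finite exactly when $Z$ is superreflexive. For infinite dimensional $Z$ we prove the following.

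- Every compact convex frontier has a formulation with full duality if and only if $Z$ is not superreflexive.
- The frontier of the positive semidefinite matrices of order $n$ and trace one has such a formulation if $n<2+2\kappa(Z)$, and has none if $n>2+2\kappa(Z)$. In $l_r(\mu)$, $1<r<\infty$, it also has none in the case of equality.
- Every compact convex frontier with at most eight objectives has such a formulation. In $l_2(\mu)$ there is one with fourteen objectives that has none.

Thus the shape of the frontier alone can force some proper optima to have no dual solution, whatever variables and constraints are used.

The closest earlier work concerns finite dimensional lifts. Yannakakis [6] and Gouveia, Parrilo and Thomas [7] related formulations of a convex set to factorizations of its slack function, and we use their correspondence. Ben-Tal and Nemirovski [8] approximated the disc by an economical folding construction. Fawzi [9] proved that finitely many second-order cones cannot represent the semidefinite cone of order three. Such obstructions depend on the number of constraints. Here infinitely many constraints are allowed, every compact convex set has a formulation, and the only requirement is that the multipliers be continuous functionals.

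Our negative results use the smoothing effect of averages over hyperplanes on vector valued functions. This idea appears, for another purpose, in the work of Lafforgue [10], and we combine it with Pisier's interpolation theorem [11,12]. Our positive result for general frontiers compares small regions of a convex body with those of its polar, as Arya, Arya, da Fonseca and Mount [13] do in polytope approximation.

Section 2 contains the definitions and the required facts about lattices. Section 3 constructs programs with associated solutions. Section 4 proves the obstruction and collects the results in Theorem 4. Section 5 treats sensitivity, and Section 6 gives an example.

## 2. PROPER OPTIMA AND THEIR FRONTIERS

Let $X$ be a real Banach space and $Z$ a real Banach lattice. Let $f:X\to\mathbb R^p$ and $g:X\to Z$ be linear and continuous, and let $z_0\in Z$. A *program in $Z$* is
$$\min f(x),\qquad x\in F=\{x\in X: g(x)\le z_0\}.\tag{P}$$

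Let $T:\mathbb R^p\to\mathbb R^q$ be a linear surjection that maps nonzero nonnegative vectors to nonzero nonnegative vectors. Following [1], $x_0\in F$ is a *proper $T$-optimum* if $Tf(x_0)\le Tf(x)$ for all $x\in F$. A pair $(T,G)$, with $G:Z\to\mathbb R^p$ linear and continuous, is *associated* with $x_0\in F$ if
$$TG\ge0,\qquad TGg+Tf=0,\qquad f(x_0)=-G(z_0).\tag{1}$$
These relations imply the slackness condition $TG(z_0-g(x_0))=0$.

The programs of [1] also contain a sign constraint $x\ge0$, and the middle relation of (1) is then an inequality. When $X$ is a Banach lattice, we include this constraint in (P) by passing to $X\oplus Z$ and replacing $G$ by $(x,z)\mapsto(Gg+f)(x)+G(z)$. Our negative results therefore cover those programs, with $X\oplus Z$ in the role of $Z$.

Let $K\subset\mathbb R^p$ be nonempty, compact and convex. Program (P) *realizes* $K$ if $f(F)+\mathbb R^p_+=K+\mathbb R^p_+$. Its Pareto frontier is then that of $K$. Every infinite dimensional lattice contains a program realizing $K$: place a dense sequence of valid inequalities, suitably scaled, on disjoint positive vectors.

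We say that $Z$ *supports* $K$ if some program in $Z$ realizes $K$ and, for every $T$, each of its proper $T$-optima has an associated pair $(T,G)$.

We denote by $K_n$ the set of real symmetric positive semidefinite matrices $Y$ of order $n\ge2$ and trace one. The objectives are the entries $Y_{ij}$, $i\le j$, other than $Y_{nn}$, so that $p=n(n+1)/2-1$.

Write $t'$ for the exponent conjugate to $t$. With the usual notions of convexity and concavity of lattices [14, Section 1.d], put
$$\kappa=\kappa(Z)=\inf\{t\in[2,\infty): Z\text{ is }t'\text{-convex and }t\text{-concave}\},$$
where $\inf\emptyset=\infty$. Then $\kappa(Z^*)=\kappa(Z)$, the index of a direct sum of two lattices is the larger of their indices, and finite dimensional lattices have index 2. If $\mu$ gives positive mass to every natural number, $l_r(\mu)$ is lattice isometric to $l_r$ and has index $\max\{r,r'\}$. We use four known results.

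**(F1)** $\kappa(Z)<\infty$ if and only if $Z$ is superreflexive, that is, has an equivalent uniformly convex norm [14, Section 1.f].

**(F2)** If $Z$ is infinite dimensional, there is $r\in\{\kappa,\kappa'\}$ such that, for every $N$, some $N$ disjoint positive vectors of $Z$ are 2-equivalent to the unit basis of $l_r^N$. This is Krivine's theorem [15], in the form given in [16].

**(F3)** A positive functional on a closed sublattice extends to a positive functional on the whole lattice [17, Section 1.5].

**(F4)** If $E$ is $t'$-convex and $t$-concave, $2<t<\infty$, then every regular operator $A$ between scalar $L^2$ spaces satisfies
$$\|A\|_{L^2(E)\to L^2(E)}\le M_{E,t}\,\|A\|_{\rm reg}^{1-2/t}\,\|A\|^{2/t}.$$
Here $\|A\|_{\rm reg}$ is the least norm of a positive operator dominating $A$. This follows from Pisier's theorem [11] that, after renorming, a separable lattice of this kind is a complex interpolation space $[E_0,H]_{2/t}$ with $H$ a Hilbert space. See also [12].

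**LEMMA 1.** *Let $Z$ be infinite dimensional and let $N_0,N_1,\dots$ be natural numbers. Then $Z$ contains mutually disjoint sublattices that are lattice isomorphic, with uniform constants, to $l_{r_j}^{N_j}$, where $r_j\in\{\kappa,\kappa'\}$.*

PROOF. If the norm is not order continuous, some order bounded disjoint positive sequence does not tend to zero [17, Section 2.4]. Then $Z$ contains $c_0$ as a sublattice, $\kappa=\infty$, and the result follows.

Otherwise every band is a projection band. Suppose that an infinite dimensional band of index $\kappa$ is still available. Choose $2N_j$ vectors in it by (F2). Split it into the band generated by the first $N_j$ vectors and the complementary band, which contains the other $N_j$. One of these two bands is infinite dimensional and has index $\kappa$. Reserve it for the next step, and take the $N_j$ vectors lying in the other. ∎

## 3. EXISTENCE OF ASSOCIATED SOLUTIONS

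In this section $Z$ is infinite dimensional. Let $(y_u)_{u\in U}$ be points whose convex hull is $K$. Let $(\ell_v)_{v\in V}$ be affine functions whose finite nonnegative combinations are, on $K$, exactly the nonnegative affine functions. The *slack function* is $S(u,v)=\ell_v(y_u)$.

We say that $S$ *factors in $Z$* if there are a closed sublattice $Z_1$ and maps $s:U\to Z_1^+$ and $\lambda:V\to(Z_1^*)^+$ such that
$$S(u,v)=\langle\lambda(v),s(u)\rangle,$$
together with nonzero vectors $e_1,e_2\in Z^+$ disjoint from each other and from $Z_1$.

**LEMMA 2.** *If $S$ factors in $Z$, then $Z$ supports $K$, by means of a program with $f(F)=K$.*

PROOF. Let $X$ be the closed linear span of $s(U)$. Every affine function $\ell$ is, on $K$, a linear combination of the $\ell_v$. Hence there is a unique $\hat\ell\in X^*$ with $\hat\ell(s(u))=\ell(y_u)$ for all $u$, and it depends linearly on $\ell$. If $\ell\ge0$ on $K$, then $\hat\ell$ is the restriction of a positive functional on $Z_1$.

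Let $f_1,\dots,f_p$ correspond in this way to the coordinate functions, and let $\tau$ correspond to the constant 1. Put
$$g(x)=-x-\tau(x)(e_1-e_2),\qquad z_0=e_2-e_1 .$$
Then $F=\{x\in X:x\ge0,\ \tau(x)=1\}$. This set is convex and contains $s(U)$, so $K\subset f(F)$. If $x\in F$ and $\ell\ge0$ on $K$, then $\ell(f(x))=\hat\ell(x)\ge0$. Thus $f(F)=K$.

Let $x_0$ be a proper $T$-optimum, let $\alpha$ be a row of $T$, and put $\beta=\alpha f(x_0)$. Since $\alpha-\beta\ge0$ on $K$, the functional $\alpha f-\beta\tau$ is the restriction of a positive functional on $Z_1$. Give it the values $\beta^+$ at $e_1$ and $\beta^-$ at $e_2$, and extend it by (F3) to a positive $\Lambda_\alpha\in Z^*$. Then $\Lambda_\alpha g+\alpha f=0$ and $\Lambda_\alpha(z_0)=-\beta$.

These functionals are the rows of a positive map $\Lambda:Z\to\mathbb R^q$. Take a right inverse $T^\dagger$ of $T$ and $\zeta\in Z^*$ with $\zeta(z_0)=1$. The map
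$$G(z)=T^\dagger\Lambda(z)-\zeta(z)\,(I-T^\dagger T)f(x_0)$$
satisfies $TG=\Lambda$ and $G(z_0)=-f(x_0)$, which gives (1). ∎

The feasible set just constructed lies in the pointed cone $X\cap Z^+$, so the program also has the form used in [1]. If $Z=l_2(\mu)$, the variables may even be taken in $l_2(\mu)$ with its usual cone, because a continuous linear map sends that cone onto $X$.

We now factor $S$ one scale at a time. Suppose that $S$ is bounded and has rank at most $k$. Put $\eta=1/(2k)$ and $\varepsilon_j=4^{-j}$. A *system of grids* consists of finite partitions of $U$ and of $V$ into cells, one pair for each level $j\ge1$, with two properties.

(a) On each product of two cells of level $j$, $\ \sup(S+\varepsilon_j)\le(1+\eta)\inf(S+\varepsilon_j)$.

(b) Each cell of level $j\ge2$ meets a number of cells of level $j-1$ that is bounded independently of $j$.

Join a $U$-cell and a $V$-cell of level $j$ when their product meets $\{S\le8\varepsilon_j\}$. Let $D_j$ be the maximum degree of this bipartite graph and $I_j$ its number of edges. In this section, $\lesssim$ and $\approx$ hide constants independent of the level.

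**LEMMA 3.** *Suppose that, for some system of grids and some $\theta<1$,*
$$\varepsilon_j\min\{D_j^{1/\kappa},\,I_j^{1/(\kappa\kappa')}\}\lesssim\theta^j,$$
*where both exponents are zero if $\kappa=\infty$. Then $S$ factors in $Z$.*

PROOF. Let $\chi_0=1$. For $j\ge1$, let $\chi_j$ be the indicator of the union of the products of level $j$ that meet $\{S\le\varepsilon_j\}$. By (a), $S\le2\varepsilon_j$ wherever $\chi_j=1$. Therefore $\chi_j\le\chi_{j-1}$ and
$$S=\sum_{j\ge1}S_j,\qquad S_j=S\,(\chi_{j-1}-\chi_j).$$

Pass to the common refinement of levels $j$ and $j-1$, keeping level 1 when $j=1$. The support of $S_j$ is a union of products of refined cells, which we regard as the edges of a graph. For $j\ge2$ we have $\varepsilon_j<S\le8\varepsilon_j$ on these products. By (b), this graph has maximum degree $\lesssim D_j$ and $\lesssim I_j$ edges. For $j=1$ the graph is finite and $\varepsilon_1<S\lesssim\varepsilon_1$, so this term affects only the constants.

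Consider a *star* $P\times Q$, where $Q$ is a refined $V$-cell and $P$ is the union of some of its neighbours. Fix $v_0\in Q$. The functions $u\mapsto S(u,v)/S(u,v_0)-1$, $v\in Q$, span a space of dimension at most $k$. By (a) they are bounded on $P$ by $2\eta=1/k$. An Auerbach basis of this space for the supremum norm gives functions with $|a_i|,|b_i|\le1$ and
$$\frac{S(u,v)}{S(u,v_0)}=1+\frac1k\sum_{i=1}^k a_i(u)b_i(v)=\frac1{2k}\sum_{i=1}^k\sum_{\pm}(1\pm a_i(u))(1\pm b_i(v)).$$
So $S$ is, on the star, $\varepsilon_j$ times a sum of $2k$ products of uniformly bounded nonnegative functions. The same holds for stars centred at $U$-cells.

Divide the edges into two classes. Suppose that each $U$-cell lies on at most $d_1$ edges of the first class, and each $V$-cell on at most $d_2$ edges of the second. Group the first class into stars centred at $V$-cells, and use $2k$ coordinates for each star. The vector assigned to $u$ has at most $2kd_1$ nonzero coordinates, and the vector assigned to $v$ has at most $2k$. In $l_r$ and $l_{r'}$, respectively, the product of their largest norms is $\lesssim\varepsilon_jd_1^{1/r}$. Stars centred at $U$-cells give the bound $\varepsilon_jd_2^{1/r'}$ for the second class.

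Let $r\in\{\kappa,\kappa'\}$. Putting all edges in the appropriate class gives the bound $\varepsilon_jD_j^{1/\kappa}$. Alternatively, let $I$ be the number of edges, and put in the first class those whose $U$-cell has degree at most $I^{1/r'}$. At most $I^{1/r}$ of the $U$-cells have larger degree. Hence $d_1\le I^{1/r'}$ and $d_2\le I^{1/r}$, and both bounds are $\lesssim\varepsilon_jI_j^{1/(\kappa\kappa')}$.

After rescaling the two factors in each class, we obtain $S_j(u,v)=\langle\lambda_j(v),s_j(u)\rangle$. The vectors $s_j(u)\in l_r^{N_j}$ and $\lambda_j(v)\in l_{r'}^{N_j}$ are nonnegative and have norms $\lesssim\theta^{j/2}$. We may take $N_j$ to be $2k$ times the number of refined cells, which does not depend on $r$.

Apply Lemma 1 with these $N_j$, and with $N_0=2$ to provide $e_1,e_2$. Let $Z_1$ be the closed span of the sublattices with $j\ge1$. The projections $\pi_j$ of $Z_1$ onto them are positive contractions. The series $s=\sum s_j$ and $\lambda=\sum\lambda_j\pi_j$ converge absolutely and factor $S$. ∎

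**THEOREM 1.** *If $Z$ is infinite dimensional and $n<2+2\kappa(Z)$, then $Z$ supports $K_n$.*

PROOF. Let $U=V$ be the unit sphere of $\mathbb R^n$, with $y_u=uu^{\mathsf T}$ and $\ell_v(Y)=v^{\mathsf T}Yv$. Then $S(u,v)=(u\cdot v)^2$. At level $j$, take the Voronoi cells of a maximal $\delta\sqrt{\varepsilon_j}$-separated set, breaking ties arbitrarily.

The function $\sqrt{S+\varepsilon_j}$ is at least $\sqrt{\varepsilon_j}$ and is 1-Lipschitz in each variable. Thus (a) holds for a small fixed $\delta$, and (b) follows by comparing volumes. The neighbours of a cell lie in a band of width $\lesssim\sqrt{\varepsilon_j}$ around an equator, so $D_j\lesssim\varepsilon_j^{-(n-2)/2}$. Since $n-2<2\kappa$, Lemmas 3 and 2 apply. ∎

For a general frontier we estimate $I_j$ instead. The next lemma uses the contour rotation familiar from the Fejér–Riesz inequality. Vertical bars around a set denote Lebesgue measure.

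**LEMMA 4.** *Let $C\subset\mathbb R^k$ be a closed pointed convex cone with nonempty interior, and let $C^*$ be its dual cone. For bounded measurable $P\subset C$, $Q\subset C^*$ and $t>0$,*
$$|\{(z,\alpha)\in P\times Q:\alpha(z)\le t\}|\le e\,(2\pi t)^{k/2}\,|P|^{1/2}|Q|^{1/2}.$$

PROOF. Let $\varphi$ be real, smooth and compactly supported in the interior of $C$, and put $\Phi(\alpha)=\int\varphi(z)e^{-\alpha(z)}dz$ for $\alpha\in\mathbb C^k$. For a unit vector $\alpha\in C^*$, the entire function $w\mapsto\Phi(w\alpha)$ decays faster than every power in $\operatorname{Re}w\ge0$. Cauchy's theorem gives
$$\int_0^\infty\Phi(w\alpha)^2w^{k-1}dw=i^k\int_0^\infty\Phi(iw\alpha)^2w^{k-1}dw .$$
Take absolute values, integrate over the unit vectors of $C^*$, and use Plancherel's theorem. This gives $\|\Phi\|_{L^2(C^*)}\le(2\pi)^{k/2}\|\varphi\|_2$.

By density, the inequality holds for $\varphi=1_P$. Integrating over $Q/t$, we obtain
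$$\int_Q\int_Pe^{-\alpha(z)/t}\,dz\,d\alpha\le(2\pi t)^{k/2}|P|^{1/2}|Q|^{1/2}.$$
The integrand is at least $1/e$ on the set in the statement. ∎

**THEOREM 2.** *If $Z$ is infinite dimensional and $p<1+2\kappa\kappa'$, then $Z$ supports every nonempty compact convex subset of $\mathbb R^p$. This includes all $p\le8$, and all $p$ if $\kappa=\infty$.*

PROOF. The slack function of a single point may be taken to be constant, and it factors trivially. So let $k=\dim K+1\ge2$. Identify $K$ with a base $U=\{u\in C:\omega^*(u)=1\}$ of a cone $C\subset\mathbb R^k$ as in Lemma 4. Fix $\omega$ in the relative interior of $U$, and put $V=\{v\in C^*:v(\omega)=1\}$. Then $S(u,v)=v(u)$, and the roles of $C$ and $C^*$ are symmetric.

We first construct the grids. In the interior of $C$, use the order of $C$ and Thompson's metric
$$d(z,\tilde z)=\inf\{t\ge0:e^{-t}z\le\tilde z\le e^tz\}.$$
Fix $\delta>0$ with $e^{4\delta}\le1+\eta$, and write $\varepsilon=\varepsilon_j$. Choose a maximal $\delta$-separated set of *centres* in the compact set $U+\varepsilon\omega$. Partition $U$ according to a centre nearest to $u+\varepsilon\omega$. Do the same with $V+\varepsilon\omega^*$. Since
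$$S(u,v)+\varepsilon=v(u+\varepsilon\omega)=(v+\varepsilon\omega^*)(u),$$
property (a) holds.

Let $\nu(z)$ be the volume of the order interval $[0,z]$. It is monotone and homogeneous of degree $k$. The balls $B(z)=[e^{-\delta/3}z,e^{\delta/3}z]$ around the centres are disjoint, and their volumes are a fixed multiple of $\nu(z)$. Consequently a ball of radius $3\delta$ contains a bounded number of centres. Adding $3\varepsilon\omega$ to two points does not increase their distance, so (b) follows.

The centres satisfy $\varepsilon^k\lesssim\nu(z)\lesssim1$. Divide them into $\lesssim j$ classes on which $\nu$ varies by a factor of at most two. We claim that a class of $N$ centres with $\nu(z)\approx\nu_0$ satisfies
$$N\lesssim\nu_0\,\varepsilon^{1-k}.\tag{2}$$
Put
$$\Delta=\{\alpha\in C^*:\alpha(\omega)\le1\},\qquad Q=\{\alpha\in\Delta:\min_U\alpha\le\varepsilon\}.$$
The set $\Delta\setminus Q$ contains $\varepsilon\omega^*+(1-\varepsilon)\operatorname{int}\Delta$. Hence $|Q|\lesssim\varepsilon$.

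For a centre $z$, the set $Q_z=\{\alpha\in C^*:\alpha(z)\le\varepsilon\}$ is contained in $Q$. The polar of $[-z,z]$ is the convex hull of $\pm\varepsilon^{-1}Q_z$, and so it lies in $\varepsilon^{-1}(Q_z-Q_z)$. By John's ellipsoid theorem, the volume of a symmetric convex body times that of its polar is bounded below in terms of $k$, and $|Q_z-Q_z|\lesssim|Q_z|$. Therefore $|Q_z|\gtrsim\varepsilon^k/\nu(z)$.

On the disjoint sets $B(z)\times Q_z$ the pairing is at most $2\varepsilon$. Apply Lemma 4 with $P$ the union of the $N$ balls. It gives $N\varepsilon^k\lesssim\varepsilon^{k/2}(N\nu_0\varepsilon)^{1/2}$, which is (2).

Now take also a class of $N^*$ centres in $C^*$, with volumes $\approx\nu_0^*$, and let $I$ be the number of edges between the two classes. At the centres of an edge the pairing is
$$(v+\varepsilon\omega^*)(u+\varepsilon\omega)=S(u,v)+2\varepsilon+\varepsilon^2\lesssim\varepsilon .$$
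The same bound holds on the product of their balls. Lemma 4, followed by (2) on both sides, yields
$$I\,\nu_0\nu_0^*\lesssim\varepsilon^{k/2}(N\nu_0N^*\nu_0^*)^{1/2}\lesssim\varepsilon^{1-k/2}\nu_0\nu_0^* .$$
Summing over the pairs of classes, we find
$$I_j\lesssim j^2\varepsilon_j^{-(k-2)/2}\le j^2\varepsilon_j^{-(p-1)/2}.$$
Since $p-1<2\kappa\kappa'$, Lemmas 3 and 2 apply. Finally, $\kappa\kappa'=\kappa+\kappa'\ge4$. ∎

## 4. FRONTIERS WITHOUT ASSOCIATED SOLUTIONS

We treat two situations together. In the *real case*, $a,c\in\mathbb R^m$, $b,d\in\mathbb R$, and $ca$ is the scalar product. In the *quaternionic case*, $m=4$, all four letters denote quaternions, and $ca$ is their product. For $u=(a,b)$ and $v=(c,d)$, put
$$S(u,v)=|b-d-ca|^2,\qquad R\varphi(a,b)=\int\varphi(c,b-ca)\,dc .$$
Thus $R$ integrates over the set where $S(u,\cdot)$ vanishes. We write $u+h$ for $(a,b+h)$, and
$$\Delta_hw(u)=w(u+h)-2w(u)+w(u-h).$$

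The Banach lattice $E$ will satisfy one of the following hypotheses.

**(H1)** We are in the real case and $m>2\kappa(E)$.

**(H2)** We are in the real case, $E$ is lattice isomorphic to $l_r$ with $1<r<\infty$, and $m=2\kappa(E)$.

**(H3)** We are in the quaternionic case and $E$ is lattice isomorphic to $l_2$.

Each of them makes $E$ reflexive.

**LEMMA 5.** *Assume (H1), (H2) or (H3). Let $\Lambda$ be a bounded, compactly supported, strongly measurable function with values in $E^*$, and let $\Omega$ be a bounded measurable set. For some $1<\gamma<\infty$,*
$$\|\Delta_hR\Lambda\|_{L^\gamma(\Omega;E^*)}=O(|h|^2)\qquad(h\to0).$$

PROOF. The Fourier transform in the second variable gives, for scalar $\varphi$,
$$\widehat{R\varphi}(a,\xi)=\int\hat\varphi(c,\xi)\,e^{-i\xi\cdot(ca)}\,dc .$$
We have $\xi\cdot(ca)=c\cdot M_\xi a$, where $M_\xi a=\xi a$ in the real case and $M_\xi a=\xi\bar a$ in the quaternionic case. In both cases $|\det M_\xi|=|\xi|^m$. By Plancherel's theorem,
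$$\int|\widehat{R\varphi}(a,\xi)|^2da=(2\pi)^m|\xi|^{-m}\int|\hat\varphi(c,\xi)|^2dc .\tag{3}$$

Assume (H3). The multiplier of $\Delta_h$ is bounded by $|h|^2|\xi|^2$, and $m=4$. Apply (3) to each coordinate of $\Lambda$ and sum. This proves the result with $\gamma=2$.

Assume (H1), and choose $t$ with $\kappa(E)<t<m/2$. Restrict $a$ and $c$ to a ball large enough to account for $\Omega$ and the support of $\Lambda$. By Minkowski's inequality, $R$ is then a bounded positive operator on $L^2$.

Let $\psi_0$ be a Schwartz function on $\mathbb R$ whose Fourier transform has compact support and equals 1 near zero. For $j\ge1$ put $\psi_j(b)=2^j\psi_0(2^jb)-2^{j-1}\psi_0(2^{j-1}b)$. Define $A_j\varphi=(\Delta_h\psi_j)*R\varphi$, with convolution in $b$. Since $\|\Delta_h\psi_j\|_1\lesssim h^24^j$, and since $\hat\psi_j$ is supported where $|\xi|\approx2^j$ for $j\ge1$, equation (3) gives
$$\|A_j\|_{\rm reg}\lesssim h^24^j,\qquad\|A_j\|\lesssim h^24^j2^{-jm/2}.$$
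By (F4), the norm of $A_j$ on $L^2(E^*)$ is $\lesssim h^22^{j(2-m/t)}$. These bounds are summable, and $\sum_jA_j\Lambda=\Delta_hR\Lambda$ because the partial sums of the $\psi_j$ form an approximate identity. Again $\gamma=2$ works.

Assume (H2), and take $\gamma=r'$. We use the theorem of Seeger, Sogge and Stein [18]. It states that a Fourier integral operator in dimension $m+1$, associated with a local canonical graph and of order at most $-m|1/\gamma-1/2|$, maps compactly supported $L^\gamma$ functions continuously into $L^\gamma_{\rm loc}$.

The operator $R$ has phase $\xi(b-d-ca)$ and order $-m/2$. Its canonical relation is the graph
$$(c,d;\xi a,\xi)\mapsto(a,b;-\xi c,\xi),\qquad b=d+ca,\quad\xi\ne0.$$
Thus $\partial_b^2R$ has order $2-m/2$, which equals $-m|1/\gamma-1/2|$ because $m=2\kappa(E)$. Hence $\|\Delta_hR\varphi\|_{L^\gamma(\Omega)}\lesssim h^2\|\varphi\|_\gamma$ for $|h|\le1$ and $\varphi$ supported in a fixed compact set. Sum the $\gamma$-th powers over the coordinates of $E^*=l_\gamma$. ∎

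The next lemma is the central step. Averaged multipliers have small second differences, and the lattice order makes this incompatible with quadratic growth of the slack.

**LEMMA 6.** *Assume (H1), (H2) or (H3). Suppose that $s(u)\in E^+$ is given for every $u$, that $\lambda(v)\in(E^*)^+$ is given for every $v$ in a set $V$, and that $\langle\lambda(v),s(u)\rangle=S(u,v)$. Then $V$ is a Lebesgue null set. No measurability of $s$ or $\lambda$ is assumed.*

PROOF. Suppose that $V$ is not null. We first replace the two maps by measurable ones.

There is a bounded set $V_0\subset V$, not null, on which $\lambda$ is bounded. Its closure $W$ has positive measure. The function $\rho=R1_W$ satisfies $\int\rho(a,b)\,db=|W|$ for every $a$. Hence there is a bounded set $U_0$, on which $s$ is bounded, whose closure $\Omega$ satisfies $\int_\Omega\rho>0$.

Choose finitely valued Borel maps $\pi_i:\Omega\to U_0$ and $\tilde\pi_i:W\to V_0$ that move points by at most $1/i$. By reflexivity, subsequences of $s\circ\pi_i$ and $\lambda\circ\tilde\pi_i$ converge weakly in $L^2(\Omega;E)$ and $L^2(W;E^*)$. Their limits $\sigma$ and $\Lambda$ are bounded and nonnegative. Passing to the two limits successively gives
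$$\Big\langle\int_B\Lambda,\int_A\sigma\Big\rangle=\int_A\int_BS(u,v)\,dv\,du$$
for all measurable $A\subset\Omega$ and $B\subset W$.

Lebesgue's differentiation theorem now provides Borel sets $\Omega_1\subset\Omega$ and $W_1\subset W$, of full measure, such that $\langle\Lambda(v),\sigma(u)\rangle=S(u,v)$ on all of $\Omega_1\times W_1$. Take Borel representatives with separable ranges, and set them equal to zero outside $\Omega_1$ and $W_1$. Replace $\rho$ by $R1_{W_1}$, which changes it only on a null set.

Put $w=R\Lambda\ge0$. If $u=(a,b)$ and $v=(c,b+h-ca)$, then $S(u,v)=|h|^2$. Therefore
$$\langle w(u+h),\sigma(u)\rangle=|h|^2\rho(u+h)\qquad(u\in\Omega_1).\tag{4}$$
In particular, $\langle w(u),\sigma(u)\rangle=0$ for every $u$, including those outside $\Omega_1$.

Fix $u\in\Omega_1$ and let $z=(\sigma(u)-\sigma(u+h))^+$. We have
$$0\le z\le\sigma(u)\le z+\sigma(u+h).$$
It follows that $\langle w(u),z\rangle=0$ and $\langle w(u+h),\sigma(u)\rangle\le\langle w(u+h),z\rangle$. Since also $\langle w(u-h),z\rangle\ge0$, equation (4) yields
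$$|h|^2\rho(u+h)\le\langle\Delta_hw(u),z\rangle\le\|\Delta_hw(u)\|\;\|\sigma(u)-\sigma(u+h)\|.$$
Integrate over $\Omega$, and use Hölder's inequality and Lemma 5. For small $h\ne0$ we obtain
$$\int_\Omega\rho(u+h)\,du\lesssim\|\sigma-\sigma(\cdot+h)\|_{L^{\gamma'}(E)} .$$
By continuity of translation, the left side tends to $\int_\Omega\rho>0$ and the right side tends to zero. This is a contradiction. ∎

Let $K_{\mathbb H}$ be the set of positive semidefinite Hermitian quaternionic matrices of order three and trace one. It has dimension 14. We regard it as a subset of $\mathbb R^{14}$ through any affine coordinates in which $Y_{22}$ is the sum of the coordinates.

For $K=K_{m+2}$ in the real case, and $K=K_{\mathbb H}$ in the quaternionic case, define a column $\tilde u$ and a row $\tilde v^*$ by
$$\tilde u=(a,b,1)^{\mathsf T},\qquad\tilde v^*=(-c,1,-d).$$
Put $Y_u=\tilde u\tilde u^*/|\tilde u|^2\in K$ and $\ell_v(Y)=\tilde v^*Y\tilde v$. Then $|\tilde u|^2\ell_v(Y_u)=S(u,v)$ and $\min_K\ell_v=0$.

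Let $\alpha_v$ be the linear part of $\ell_v$, and let $O$ be the open set of those $v$ for which all coefficients of $\alpha_v$ are strictly positive. In the quaternionic case $O$ contains $v=0$. In the real case the coefficients are $\tilde v_i^2-\tilde v_n^2$ and $2\tilde v_i\tilde v_j$, where $n=m+2$. So $O$ contains every $v$ with $\tilde v_i>\tilde v_n>0$ for all $i<n$, and it is nonempty in both cases.

**THEOREM 3.** *Let (P) be any program in $Z$ realizing $K$, in one of the following cases:*

(i) *$K=K_n$ and $n>2+2\kappa(Z)$;*

(ii) *$K=K_n$, $Z=l_r(\mu)$ with $1<r<\infty$, and $n=2+2\max\{r,r'\}$;*

(iii) *$K=K_{\mathbb H}$ and $Z=l_2(\mu)$.*

*Then, for almost every $v\in O$, there is no $\lambda_v\in Z^*$ such that*
$$\lambda_v\ge0,\qquad\lambda_vg+\alpha_vf=0,\qquad-\lambda_v(z_0)=\min_K\alpha_v .\tag{5}$$
*For each such $v$, program (P) has a proper $\alpha_v$-optimum with which no pair $(T,G)$ is associated, whatever the choice of $T$.*

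PROOF. The lattice $E=Z\oplus\mathbb R^p$ satisfies (H1), (H2) or (H3), respectively. For each $u$ choose $x_u\in F$ with $f(x_u)\le Y_u$, and put
$$s(u)=|\tilde u|^2\big(z_0-g(x_u),\;Y_u-f(x_u)\big)\in E^+ .$$
Let $V$ be the set of $v\in O$ for which (5) has a solution, and put $\lambda(v)=(\lambda_v,\alpha_v)$ for $v\in V$. Then
$$\langle\lambda(v),s(u)\rangle=|\tilde u|^2\big(\alpha_v(Y_u)-\min_K\alpha_v\big)=S(u,v).$$
By Lemma 6, $V$ is null.

Let $v\in O\setminus V$, and choose $Y\in K$ whose kernel is exactly the line spanned by $\tilde v$. This matrix minimizes the strictly positive form $\alpha_v$ on $K$. Since (P) realizes $K$, we have $Y=f(x_0)$ for some $x_0\in F$, and $x_0$ is a proper $\alpha_v$-optimum.

Suppose that $(T,G)$ is associated with $x_0$. Let $\alpha$ be a row of $T$; it is nonnegative and nonzero. By (1),
$$\alpha f(x)-\alpha(Y)=\alpha G(z_0-g(x))\ge0\qquad(x\in F).$$
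Hence $\alpha-\alpha(Y)\ge0$ on $K$. Write this affine function as $\operatorname{Re}\operatorname{tr}(M\,\cdot)$ with $M$ Hermitian. Then $M$ is positive semidefinite, and its range lies in the kernel of $Y$. Thus $M$ is a positive multiple of $\tilde v\tilde v^*$, and $\alpha$ is a positive multiple of $\alpha_v$. A multiple of $\alpha G$ then solves (5), which is impossible. ∎

We can now state the main result.

**THEOREM 4.** *For an infinite dimensional Banach lattice $Z$, the following are equivalent:*

(a) *$Z$ supports every nonempty compact convex subset of every $\mathbb R^p$;*

(b) *$Z$ supports $K_n$ for every $n$;*

(c) *$Z$ is not superreflexive.*

*For $1<r<\infty$, the lattice $l_r(\mu)$ supports $K_n$ if and only if $n<2+2\max\{r,r'\}$. In particular, $l_2(\mu)$ supports $K_n$ exactly for $n\le5$. The least $p$ for which $l_2(\mu)$ fails to support some nonempty compact convex subset of $\mathbb R^p$ satisfies $9\le p\le14$.*

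PROOF. Clearly (a) implies (b). By (F1) and Theorem 3(i), (b) implies (c). By (F1) and Theorem 2, (c) implies (a). The assertion about $l_r(\mu)$ combines Theorems 1 and 3. The last assertion combines Theorems 2 and 3(iii). ∎

Reflexivity is therefore not the dividing line: the $l_2$-sum of the spaces $l_\infty^N$ is reflexive and supports every frontier. We leave open the exact least value of $p$ for $l_2(\mu)$, and the case $n=2+2\kappa(Z)$ for general lattices.

## 5. SENSITIVITY ANALYSIS

Replace $z_0$ by $z_0+z$. If $(T,G)$ is associated with $x_0$, every feasible point $x$ of the perturbed program satisfies
$$Tf(x)\ge Tf(x_0)-TG(z).$$
In the programs of Section 3, the improvement obtainable at a proper optimum is thus at most proportional to $\|z\|$. For the frontiers of Section 4, no formulation has this property.

**THEOREM 5.** *Under the hypotheses of Theorem 3, let*
$$\phi_v(z)=\inf\{\alpha_vf(x):g(x)\le z_0+z\}.$$
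*Then, for almost every $v\in O$,*
$$\liminf_{z\to0}\frac{\phi_v(z)-\phi_v(0)}{\|z\|}=-\infty .$$

PROOF. We use the classical relation between bounded steepness and multipliers (see [19]). If the assertion fails at $v$, then $\phi_v(z)\ge\phi_v(0)-M\|z\|$ near zero for some $M$, and hence everywhere by convexity. Separate the epigraph of $\phi_v$ from the open convex set lying below the right side. This gives $\lambda\in Z^*$ with
$$\alpha_vf(x)+\lambda(z)\ge\phi_v(0)\qquad\text{whenever }z\ge g(x)-z_0 .$$
Varying $z$ and $x$ shows that $\lambda\ge0$, $\lambda g+\alpha_vf=0$ and $-\lambda(z_0)\ge\phi_v(0)$. The reverse inequality is weak duality. So $\lambda$ solves (5), and Theorem 3 applies. ∎

## 6. AN EXAMPLE

We finish with two formulations of one frontier. Let $\mu(n)=e^{-n}$, as in [1], and consider the arc $\{(t,t^2-2t):0\le t\le1\}$.

The first formulation minimizes $(y_1,y_2)$ subject to $0\le y_1\le1$ and
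$$t_i^2+2(1-t_i)y_1+y_2\ge0,\qquad i=1,2,\dots,$$
where $(t_i)$ enumerates the rationals in $[0,1]$. The constraints take their values in $l_2(\mu)$. At a point of the arc with irrational $t$, every slack is strictly positive. The slackness condition would force $TG=0$, and then $T=0$ by (1). These proper optima therefore have no associated solutions.

The second formulation uses a folding similar to that of [8]. For $(x_n)_{n\ge0}\in l_2(\mu)$, minimize
$$f(x)=\Big(x_0,\,-\sum_{n\ge0}4^{-n}x_n\Big)$$
subject to
$$x_n\ge0,\qquad x_{n+1}\le2x_n,\qquad x_{n+1}\le2-2x_n,\qquad n\ge0 .$$
Given $t\in[0,1]$, define $\tau_0=t$ and $\tau_{n+1}=\min\{2\tau_n,2-2\tau_n\}$. Let $s_n(x)$ be the slack $2x_n-x_{n+1}$ if $\tau_n\le1/2$, and the slack $2-2x_n-x_{n+1}$ otherwise. With $L_n=\tau_n^2+(1-2\tau_n)x_n$, direct calculation gives
$$L_n-\tfrac14(x_{n+1}+L_{n+1})=|\tau_n-\tfrac12|\,s_n(x).$$
Multiplying by $4^{-n}$ and summing, we obtain
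$$t^2+2(1-t)f_1(x)+f_2(x)=\sum_{n\ge0}4^{-n}|\tau_n-\tfrac12|\,s_n(x).$$

The right side is nonnegative on the feasible set and vanishes at $x=(\tau_n)$, where $f(x)=(t,t^2-2t)$. Hence the frontier is the same arc. The coefficients $4^{-n}|\tau_n-1/2|$ define a continuous positive functional on the constraint space. For $t<1$ it is a multiplier for the weights $(2(1-t),1)$, and the last step of Lemma 2 turns it into an associated pair.

Theorem 2 shows that such a repair is available in $l_2(\mu)$ for every compact convex frontier with at most eight objectives. Theorem 3 shows that none exists there for $K_6$ or $K_{\mathbb H}$.

## REFERENCES

1. A. Balbás, P. Jiménez and A. Heras, Duality theory and slackness conditions in multiobjective linear programming, *Computers and Mathematics with Applications* **37**, 101–109 (1999).
2. H. Isermann, On some relations between a dual pair of multiple objective linear programs, *Zeitschrift für Operations Research* **22**, 33–41 (1978).
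3. E.J. Anderson and P. Nash, *Linear Programming in Infinite Dimensional Spaces*, Wiley, (1987).
4. H.E. Romeijn and R.L. Smith, Shadow prices in infinite-dimensional linear programming, *Mathematics of Operations Research* **23**, 239–256 (1998).
5. K. Martin, C.T. Ryan and M. Stern, The Slater conundrum: Duality and pricing in infinite-dimensional optimization, *SIAM Journal on Optimization* **26**, 111–138 (2016).
6. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* **43**, 441–466 (1991).
7. J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* **38**, 248–264 (2013).
8. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* **26**, 193–205 (2001).
9. H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Mathematical Programming* **175**, 109–118 (2019).
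10. V. Lafforgue, Un renforcement de la propriété (T), *Duke Mathematical Journal* **143**, 559–602 (2008).
11. G. Pisier, Some applications of the complex interpolation method to Banach lattices, *Journal d'Analyse Mathématique* **35**, 264–281 (1979).
12. G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, *Memoirs of the American Mathematical Society* **208** (978), (2010).
13. R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, *ACM Transactions on Algorithms* **18** (4), (2022).
14. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, (1979).
15. J.L. Krivine, Sous-espaces de dimension finie des espaces de Banach réticulés, *Annals of Mathematics* **104**, 1–29 (1976).
16. A.R. Schep, Krivine's theorem and the indices of a Banach lattice, *Acta Applicandae Mathematicae* **27**, 111–121 (1992).
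17. P. Meyer-Nieberg, *Banach Lattices*, Springer, (1991).
18. A. Seeger, C.D. Sogge and E.M. Stein, Regularity properties of Fourier integral operators, *Annals of Mathematics* **134**, 231–251 (1991).
19. D. Gale, A geometric duality theorem with economic applications, *Review of Economic Studies* **34**, 19–24 (1967).
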